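# A short proof of the oracle inequality for the density of regression errors with finite support

Claude

*Autonomous unpublished manuscript*

**Abstract** Efromovich (2007) showed that a blockwise-shrinkage estimator of the error density, computed from residuals, matches the mean integrated squared error of the same estimator computed from the unobserved errors. The setting is heteroscedastic regression in which the design density, regression function and scale function have bounded derivatives. The errors may depend on the predictor, and their smooth conditional density vanishes at the ends of a known finite interval. This article gives a short proof of that oracle inequality for the same estimator. The only external tool beyond elementary analysis is the Burkholder–Rosenthal moment inequality. The proof also gives a slightly smaller remainder. It needs only one derivative of the conditional density in the error variable, bounded and Lipschitz in the predictor.

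**Keywords and phrases** Blockwise shrinkage · Heteroscedasticity · Pinsker oracle · Residuals · Wiener filter

## 1 Introduction

Consider independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$ obeying

$$Y=m(X)+\sigma(X)\xi. \tag{1}$$

The regression function $m$, the scale function $\sigma$ and the density $p$ of $X$ are unknown, and the aim is to estimate the density of the error. A natural procedure computes residuals and treats them as if they were the errors. A natural benchmark is the oracle that applies the same density estimator to the errors themselves.

Following a conjecture of Pinsker, Efromovich (2005) formulated an inequality between the mean integrated squared errors (MISEs) of these two estimators and described the main steps of a proof. The detailed proof for errors with finite support is in Efromovich (2007), and we know of no later one. It rests on a fifth-order Taylor expansion, pointwise moment bounds for the nuisance estimators, a term-by-term fourth-moment analysis of the residual-based Fourier coefficients, and oracle inequalities from Efromovich (1985). Other residual-based density estimators were studied by Plancade (2008) and Samb (2011).

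Two observations remove most of that work. First, a deterministic inequality compares a thresholded block with a linear (Wiener) filter, and it charges nothing extra for perturbations smaller than the jump at the threshold. Consequently a second-order expansion and second moments suffice for the residuals. Second, all three nuisance estimators converge at the parametric rate in one Hilbert norm, which controls both the linear and the quadratic term of that expansion.

Several ingredients are borrowed. Comparison with the Wiener filter goes back to Efromovich (1985); see also Cavalier and Tsybakov (2001) and Rigollet (2006). The fourth-moment bound in Lemma 2 is a version of Lemma 1 of Efromovich (1985), and it is reproved here. Parametric rates for smooth linear functionals of a nonparametric estimator are the plug-in property of Bickel and Ritov (2003), which Efromovich (2007) also exploits. Weak Hilbert norms are used to obtain such rates in, for example, Castillo and Nickl (2013). Linearization of residual-based statistics is standard; see Akritas and Van Keilegom (2001).

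Section 2 describes the estimator and states the theorem. Section 3 lists four lemmas, Sect. 4 derives the theorem from them, and Sect. 5 proves them.

## 2 Estimation of the error density

The model and the estimators below are those of Efromovich (2007).

### 2.1 Regression model

In (1) the predictor takes values in $[0,1]$, $E(\xi|X)=0$ and $\mathrm{Var}(\xi|X)=1$. The error $\xi$ lies in a known interval $[a,a+b]$. The rescaled error $\epsilon:=(\xi-a)/b$ has conditional density $\psi(u|x)$ given $X=x$. The estimand is $f(u):=\int_0^1\psi(u|x)p(x)\,dx$, $u\in[0,1]$.

### 2.2 Pinsker oracle

Put $\varphi_0:=1$ and $\varphi_j(u):=2^{1/2}\cos(\pi ju)$ for $j\ge1$ and all real $u$. Split the positive integers into consecutive blocks $B_1,B_2,\dots$ of lengths $L_k:=k^2$, and set $t_k:=\ln^{-2}(2+k)<1$. Let $b_n:=4+\ln\ln(n+20)$, and let $K$ be the least integer for which $J:=\sum_{k\le K}L_k\ge n^{1/5}b_n$. For a vector $z$ with Euclidean norm $|z|$ define

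$$T_{t,\lambda}(z):=(1-\lambda|z|^{-2})\,z\ \text{ if } |z|^2>(1+t)\lambda,\qquad T_{t,\lambda}(z):=0\ \text{ otherwise}.$$

Given numbers $Z_1,\dots,Z_N$, put $z_k:=(N^{-1}\sum_l\varphi_j(Z_l))_{j\in B_k}$ and

$$\hat f_P(u,(Z_1,\dots,Z_N)):=1+\sum_{k\le K}\sum_{j\in B_k}[T_{t_k,L_k/N}(z_k)]_j\,\varphi_j(u). \tag{2}$$

The Pinsker oracle is $\hat f_P(u,\mathbf Z)$ with $\mathbf Z:=(\epsilon_1,\dots,\epsilon_n)$.

### 2.3 Assumptions

**Assumption A** The model is as in Sect. 2.1. The functions $m$, $\sigma$, $p$ have bounded derivatives on $[0,1]$, and $\sigma$ and $p$ are bounded away from zero.

**Assumption B** The derivative $\partial_x\partial_u^2\psi(u|x)$ exists and is bounded on $[0,1]^2$, and $\psi(u|x)=0$ for $u\notin(0,1)$.

These are the assumptions of Efromovich (2007). We need only the following part of the second one.

**Assumption B′** For every $x$, the function $\psi(\cdot|x)$ is continuously differentiable on $[0,1]$ and vanishes at $0$ and $1$. The derivative $\partial_u\psi$ is bounded, and it is Lipschitz in $x$ uniformly in $u$.

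To see that B implies B′, let $h:=\psi(\cdot|x)-\psi(\cdot|x')$. The mean value theorem gives $|h''|\le C|x-x'|$. By Rolle's theorem $h'$ has a zero, so $|h'|\le C|x-x'|$. Finally, $\partial_u\psi(\cdot|0)$ is differentiable on $[0,1]$ and hence bounded.

### 2.4 Residuals

Let $n_1$ and $S$ be the least integers exceeding $n/b_n$ and $n^{1/3}$, respectively, and let $n_2:=n-3n_1$. With $\Phi_x:=\sum_{s=0}^S\varphi_s(x)\varphi_s$, the nuisance estimators are

$$\begin{aligned}
\tilde p&:=\frac1{n_1}\sum_{l=1}^{n_1}\Phi_{X_l},&\hat p&:=\max(b_n^{-1},\tilde p),\\
\hat m&:=\frac1{n_1}\sum_{l=n_1+1}^{2n_1}\frac{Y_l}{\hat p(X_l)}\Phi_{X_l},\\
\tilde\sigma^2&:=\frac1{n_1}\sum_{l=2n_1+1}^{3n_1}\frac{(Y_l-\hat m(X_l))^2}{\hat p(X_l)}\Phi_{X_l},\quad&\hat\sigma&:=[\min(\max(\tilde\sigma^2,b_n^{-2}),b_n^2)]^{1/2}.
\end{aligned}\tag{3}$$

The vector $\hat{\mathbf Z}$ consists of the $n_2$ residuals

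$$\hat\epsilon_l:=\frac{Y_l-\hat m(X_l)}{b\hat\sigma(X_l)}-\frac ab,\qquad 3n_1<l\le n.$$

The data-driven estimator is $\hat f_P(u,\hat{\mathbf Z})$, that is, (2) with $N=n_2$. As in (31)–(33) of Efromovich (2007), it uses the same cutoff $K$ as the oracle.

### 2.5 Assertion

**Theorem 1** *Let Assumptions A and B′ hold; in particular, A and B suffice. There is a finite $P^*$, not depending on $n$, such that whenever $\min(n_1,n_2)>4$,*

$$E\int_0^1(\hat f_P(u,\hat{\mathbf Z})-f(u))^2du\le\Big(1+\frac{P^*}{\ln b_n}\Big)E\int_0^1(\hat f_P(u,\mathbf Z)-f(u))^2du+\frac{P^*b_n\ln b_n}{n}. \tag{4}$$

Since $b_n\ln b_n\le b_n^3$, this contains Theorem 1 of Efromovich (2007), whose remainder is $P^*b_n^3/n$.

## 3 Auxiliary results

The left side of (4) is finite for each $n$, so finitely many values of $n$ can be absorbed into $P^*$. From now on Assumptions A and B′ are in force and $n$ is sufficiently large. The constants $C$, and those implied by $O(\cdot)$, depend only on the model. The norms $\|\cdot\|_r$ and the inner product $\langle\cdot,\cdot\rangle$ of functions refer to $[0,1]$. We record that

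$$j\le k^3\ \text{ for } j\in B_k,\qquad J\le K^3\le Cb_nn^{1/5},\qquad n/n_2\le1+C/b_n. \tag{5}$$

We use one published result, the Burkholder–Rosenthal inequality (Burkholder, 1973; Pinelis, 1994, Theorem 4.1). Let $d_1,\dots,d_N$ be martingale differences in a separable Hilbert space, let $E_{l-1}$ be the conditional expectation given the past, and let $q\ge2$. Then, with $C_q$ depending only on $q$,

$$E\Big\|\sum_ld_l\Big\|^q\le C_q\Big\{E\Big(\sum_lE_{l-1}\|d_l\|^2\Big)^{q/2}+\sum_lE\|d_l\|^q\Big\}. \tag{6}$$

In particular,

$$E\Big\|\sum_ld_l\Big\|^q\le 2C_qM^qN^{q/2}\quad\text{if all }\|d_l\|\le M. \tag{7}$$

The first lemma is deterministic. Here $(x)_+:=\max(x,0)$.

**Lemma 1** *Let $0<t\le1$, $\lambda>0$ and $\tau\ge0$, and put*

$$\rho:=(\tau+\lambda)^{1/2},\qquad w:=\tau/\rho^2,\qquad\gamma:=t\lambda^{1/2}/24. \tag{8}$$

*Then for all vectors $y$, $z$ of the same dimension,*

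$$|T_{t,\lambda}(z)-wy|\le4(tw\lambda)^{1/2}+20(|z-y|-\gamma)_++5\gamma^{-1}(|y|-\rho)^2.$$

Let $N\in\{n,n_2\}$. Put $\theta_j:=\langle f,\varphi_j\rangle$, let $\bar\theta_j$ be the average of $\varphi_j(\epsilon_l)$ over the last $N$ errors, and let $\hat\theta_j$ be the average of $\varphi_j(\hat\epsilon_l)$ over the residuals. Bold letters $\boldsymbol\theta_k$, $\bar{\boldsymbol\theta}_k$, $\hat{\boldsymbol\theta}_k$ denote the corresponding vectors indexed by $B_k$. Define $\rho_k$, $w_k$, $\gamma_k$ by (8) with $t=t_k$, $\lambda=\lambda_k:=L_k/N$ and $\tau=\tau_k:=|\boldsymbol\theta_k|^2$.

**Lemma 2** *For $N\in\{n,n_2\}$ and $k\le K$,*

$$\sum_{j\ge1}|N\,\mathrm{Var}(\bar\theta_j)-1|\le C,\qquad E(|\bar{\boldsymbol\theta}_k|-\rho_k)^4\le CN^{-2}.$$

The errors of the nuisance estimators are $D_1:=\tilde p-p$, $D_2:=\hat m-m$ and $D_3:=\tilde\sigma^2-\sigma^2$. We measure them in the Hilbert norm

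$$\|g\|_*^2:=\|g\|_-^2+S^{-1}\|g\|_2^2,\qquad\text{where}\quad\|g\|_-^2:=\sum_{s\ge0}\frac{\langle g,\varphi_s\rangle^2}{1+\pi^2s^2}.$$

**Lemma 3** *Let $\Omega:=\{\max_i\|D_i\|_*\le n^{-0.49}\}$. Then $P(\Omega^c)\le Cn^{-2}$. For $i=1,2,3$ we have $E\{\|D_i\|_*^2I(\Omega)\}\le C/n_1$, and $\|D_i\|_\infty\le Cn^{-1/7}$ on $\Omega$.*

**Lemma 4** *For $N=n_2$,*

$$\sum_{k\le K}E(|\hat{\boldsymbol\theta}_k-\bar{\boldsymbol\theta}_k|-\gamma_k)_+^2\le C/n_1.$$

## 4 Proof of Theorem 1

We treat both estimators at once. Let $f_n$ be the oracle and $f_{n_2}$ the data-driven estimator, and put $R_N:=E\|f_N-f\|_2^2$. The $k$th block of coefficients of $f_N$ is $T_{t_k,\lambda_k}(z_k)$, where $z_k=\bar{\boldsymbol\theta}_k$ if $N=n$ and $z_k=\hat{\boldsymbol\theta}_k$ if $N=n_2$.

Introduce the Wiener filter and its nominal risk,

$$f_N^*:=1+\sum_{k\le K}w_k\sum_{j\in B_k}\bar\theta_j\varphi_j,\qquad W_N:=\sum_{k\le K}w_k\lambda_k+\sum_{k>K}\tau_k.$$

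Since $(1-w_k)^2\tau_k+w_k^2\lambda_k=w_k\lambda_k$, Parseval's identity and the first part of Lemma 2 give

$$E\|f_N^*-f\|_2^2=W_N+O(1/N). \tag{9}$$

Apply Lemma 1 with $z=z_k$ and $y=\bar{\boldsymbol\theta}_k$, square, take expectations and sum over $k$. The middle term vanishes for $N=n$ and is bounded by Lemma 4 for $N=n_2$. The last term is bounded by Lemma 2. Hence

$$E\|f_N-f_N^*\|_2^2\le C\sum_{k\le K}t_kw_k\lambda_k+\frac C{n_1}+\frac CN\sum_{k\ge1}\frac1{t_k^2k^2}.$$

The last series converges. Put $\eta:=1/\ln b_n$. In the first sum, the terms with $k\le b_n^{1/3}$ total at most $b_n/N$, and the other terms have $t_k\le9\eta^2$. The right side is therefore at most $C\eta^2W_N+Cb_n/n$. By (9) and Minkowski's inequality,

$$|R_N^{1/2}-W_N^{1/2}|\le C\eta W_N^{1/2}+C(b_n/n)^{1/2},\qquad N\in\{n,n_2\}. \tag{10}$$

Because $w_k\lambda_k=\tau_kL_k/(N\tau_k+L_k)$, we have $W_{n_2}\le(n/n_2)W_n\le(1+C\eta)W_n$. Use (10) as an upper bound for $N=n_2$ and as a lower bound for $N=n$. Since $\eta\to0$, this gives

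$$R_{n_2}^{1/2}\le(1+C\eta)R_n^{1/2}+C(b_n/n)^{1/2}.$$

Squaring, with $(x+y)^2\le(1+\eta)x^2+(1+\eta^{-1})y^2$, proves (4). □

## 5 Proof of Lemmas 1–4

For a Lipschitz function $h$ on $[0,1]$, integration by parts and Parseval's identity for the sine basis give

$$\|h\|_+^2:=\|h\|_2^2+\|h'\|_2^2=\sum_{s\ge0}(1+\pi^2s^2)\langle h,\varphi_s\rangle^2. \tag{11}$$

*Proof of Lemma 1* Write $T:=T_{t,\lambda}$ and $e:=|z-y|+||y|-\rho|$, so that $||z|-\rho|\le e$. The function $\ell(r):=(r-\lambda/r)_+$, with $\ell(0):=0$, is Lipschitz with constant 2, and $\ell(\rho)=w\rho$. The vector $T(z)$ is a nonnegative multiple of $z$. Its length equals $\ell(|z|)$ unless $\lambda<|z|^2\le(1+t)\lambda$, and then the two differ by at most $t\lambda^{1/2}=24\gamma$. Therefore

$$|T(z)-wy|\le24\gamma+|\ell(|z|)-\ell(\rho)|+w|\rho-|z||+w|z-y|\le24\gamma+4e. \tag{12}$$

If $e\ge4\gamma$, the right side of (12) is at most

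$$20(e-2\gamma)\le20(|z-y|-\gamma)_++20(||y|-\rho|-\gamma)_+,$$

and it remains to use $(x-\gamma)_+\le x^2/(4\gamma)$.

If $e<4\gamma$ and $\tau\ge t\lambda/3$, then $w\ge t/4$. The right side of (12) is then at most $40\gamma\le4(tw\lambda)^{1/2}$.

If $e<4\gamma$ and $\tau<t\lambda/3$, then $w<t/3$ and $\rho\le(1+t/6)\lambda^{1/2}$. Both $|y|$ and $|z|$ are at most $\rho+e\le(1+t/3)\lambda^{1/2}\le((1+t)\lambda)^{1/2}$. Hence $T(z)=0$ and $w|y|\le(tw\lambda)^{1/2}$. □

*Proof of Lemma 2* The density $f$ is Lipschitz, so (11) and the Cauchy–Schwarz inequality give $\sum_j|\theta_j|\le C$. The first claim follows from $N\,\mathrm{Var}(\bar\theta_j)=1+2^{-1/2}\theta_{2j}-\theta_j^2$.

For the second claim, drop the index $k$ and renumber the errors as $\epsilon_1,\dots,\epsilon_N$. The vectors $\chi_l:=(\varphi_j(\epsilon_l)-\theta_j)_{j\in B_k}$ are independent and centered, and $|\chi_l|^2\le8L$. By orthonormality, $E(v\cdot\chi_l)^2\le\|f\|_\infty|v|^2$ for every fixed vector $v$.

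Put $y_l:=\boldsymbol\theta+N^{-1}\sum_{i\le l}\chi_i$, so that $y_N=\bar{\boldsymbol\theta}$. By (7), $E|y_l|^4\le C(\tau^2+\lambda^2)\le C\rho^4$. The first claim gives $N^{-1}E|\chi_1|^2=\lambda+O(1/N)$. Telescoping $|y_l|^2$ therefore yields

$$|\bar{\boldsymbol\theta}|^2-\rho^2=\frac2N\sum_ly_{l-1}\cdot\chi_l+\frac1{N^2}\sum_l(|\chi_l|^2-E|\chi_l|^2)+O(1/N).$$

By (6), the first term has fourth moment at most $CN^{-4}(N^2+NL^2)\rho^4$. By (7), the second has fourth moment at most $C\lambda^4N^{-2}$. Now $L^2\le CN$ by (5), and $1/N\le\lambda\le\min(\rho^2,C)$. Hence each of the three terms has fourth moment at most $C\rho^4N^{-2}$. Finally, $||\bar{\boldsymbol\theta}|-\rho|\le||\bar{\boldsymbol\theta}|^2-\rho^2|/\rho$. □

*Proof of Lemma 3* Let $\Pi g:=\int_0^1g(x)\Phi_x\,dx$ be the projection on $\varphi_0,\dots,\varphi_S$. For $g\in L_2$ and Lipschitz $h$, with constants that depend on $h$ only through a bound on $\|h\|_\infty+\|h'\|_\infty$,

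$$\|g\|_2^2\le S\|g\|_*^2,\qquad|\langle g,h\rangle|+\|hg\|_*\le C\|g\|_*, \tag{13}$$

$$\|\Phi_x\|_*\le C,\qquad\|\Pi g\|_*\le\min(\|g\|_*,C\|g\|_1), \tag{14}$$

$$\|\Pi g\|_\infty\le CS\|g\|_*,\qquad\|h-\Pi h\|_\infty\le CS^{-1/2},\qquad\|h-\Pi h\|_*\le CS^{-3/2}. \tag{15}$$

Indeed, (11) gives $|\langle g,h\rangle|\le\|g\|_-\|h\|_+$. It also shows that $\|hg\|_-$ is the supremum of $\langle g,hv\rangle$ over cosine polynomials $v$ with $\|v\|_+\le1$, and for these $\|hv\|_+\le C$. This proves (13). The bounds (14) hold because $\sum_{s\le S}\{(1+\pi^2s^2)^{-1}+S^{-1}\}\le C$. For (15), use $\|\Pi g\|_\infty\le(2S+1)^{1/2}\|g\|_2$ and $\sum_ss^2\langle h,\varphi_s\rangle^2\le C$, together with the Cauchy–Schwarz inequality.

Put $(h_1,h_2,h_3):=(p,m,\sigma^2)$. Let $\Omega_i:=\{\max_{r\le i}\|D_r\|_*\le n^{-0.49}\}$, and let $\Omega_0$ be the whole space. Since $D_i=\Pi D_i-(h_i-\Pi h_i)$, (15) gives $\|D_i\|_\infty\le Cn^{-1/7}$ on $\Omega_i$. In particular, $\hat p=p+D_1\ge\frac12\min p$ on $\Omega_1$, and $|\hat m|\le C$ on $\Omega_2$.

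By (3), $h_i+D_i$ is an average of $n_1$ terms $U_l\Phi_{X_l}$ with scalar weights $U_l$. Condition on the first $(i-1)n_1$ observations and suppose that $\Omega_{i-1}$ occurs. Then $|U_l|\le C$, because $Y$ is bounded. The terms are independent with mean $\Pi(h_i+g_i)$, where $g_1=0$ and

$$\begin{aligned}
g_2&=m(p/\hat p-1)=-(m/p)D_1+O(D_1^2),\\
g_3&=\sigma^2(p/\hat p-1)+D_2^2\,p/\hat p=-(\sigma^2/p)D_1+O(D_1^2+D_2^2).
\end{aligned}$$

By (13) and (14),

$$\|\Pi g_i\|_*\le C\sum_{r<i}(\|D_r\|_*+S\|D_r\|_*^2)\le C\sum_{r<i}\|D_r\|_*.$$

Thus $D_i$ is the sum of three parts: a centered average of terms with bounded $\|\cdot\|_*$-norm, the function $\Pi g_i$, and the function $\Pi h_i-h_i$, whose norm is at most $Cn^{-1/2}$ by (15). Inequality (7) and induction on $i$ give, for each fixed $q\ge2$ and with $C$ depending also on $q$,

$$E\{\|D_i\|_*^qI(\Omega_{i-1})\}\le Cn_1^{-q/2},\qquad i=1,2,3.$$

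The case $q=2$ is the asserted moment bound. For $q=300$, Markov's inequality gives $P(\Omega_{i-1}\setminus\Omega_i)\le Cb_n^{150}n^{-3}\le Cn^{-2}$. □

*Proof of Lemma 4* Put $\Delta_k:=\hat{\boldsymbol\theta}_k-\bar{\boldsymbol\theta}_k$. We always have $\sum_{k\le K}|\Delta_k|^2\le8J$, so $\Omega^c$ contributes at most $CJn^{-2}\le C/n$.

Now fix the first $3n_1$ observations so that $\Omega$ occurs, and let $E'$ denote the conditional expectation. By Lemma 3, $\hat\sigma^2=\sigma^2+D_3$, and $\delta:=|D_2|+|D_3|$ satisfies $\|\delta\|_\infty\le Cn^{-1/7}$. By (13),

$$\|\delta\|_2^2\le CSn^{-0.98}\le Cn^{-0.64}. \tag{16}$$

The residuals are $\hat\epsilon_l=\epsilon_l+H(X_l,\epsilon_l)$, where

$$H(x,u):=\frac{(a+bu)(\sigma(x)-\hat\sigma(x))-D_2(x)}{b\hat\sigma(x)}$$

is affine in $u$. Its linear part in $(D_2,D_3)$ is

$$H_0(x,u):=-\frac{D_2(x)}{b\sigma(x)}-\frac{(a+bu)D_3(x)}{2b\sigma^2(x)}.$$

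On $[0,1]^2$ we have $|H|+|\partial_uH|\le C\delta(x)$ and $|H-H_0|\le C\delta^2(x)$.

We first bound the fluctuation of $\Delta_k$. Since $|\varphi_j(\hat\epsilon_l)-\varphi_j(\epsilon_l)|\le Cj\delta(X_l)$, conditional independence, (5) and (16) give

$$\sum_{k\le K}E'|\Delta_k-E'\Delta_k|^2\le CJ^3\|\delta\|_2^2/n_2\le C/n. \tag{17}$$

Next we expand the mean $E'\Delta_k$. Take a unit vector $c=(c_j)_{j\in B_k}$ and put $g:=\sum_jc_j\varphi_j$, so that $\|g'\|_2\le\pi k^3$. Then

$$c\cdot E'\Delta_k=\int_0^1\!\!\int_0^1p(x)\psi(u|x)\{g(u+H)-g(u)\}\,du\,dx,$$

and by Taylor's formula

$$g(u+H)-g(u)=H_0g'(u)+(H-H_0)g'(u)+\int_0^1(1-v)H^2g''(u+vH)\,dv. \tag{18}$$

The second term of (18) contributes $O(k^3\|\delta\|_2^2)$ to $c\cdot E'\Delta_k$. For the third term, note that $u\mapsto u+vH$ is affine, has slope at least $1/2$, and maps $[0,1]$ into $[-1,2]$. Since $\psi$ vanishes at $u=0$ and $u=1$, integration by parts gives

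$$\Big|\int_0^1\psi H^2g''(u+vH)\,du\Big|\le2\int_0^1|\partial_u(\psi H^2)|\,|g'(u+vH)|\,du\le C\delta^2(x)\int_{-1}^2|g'|\le Ck^3\delta^2(x).$$

So the third term also contributes $O(k^3\|\delta\|_2^2)$. After one integration by parts, the first term contributes $\langle\Gamma,g\rangle$, where

$$\Gamma(u):=\Big\langle D_2,\frac{p\,\partial_u\psi(u|\cdot)}{b\sigma}\Big\rangle+\Big\langle D_3,\frac{p\,\partial_u[(a+bu)\psi(u|\cdot)]}{2b\sigma^2}\Big\rangle.$$

By Assumptions A and B′, the functions paired with $D_2$ and $D_3$ are bounded and Lipschitz in $x$, uniformly in $u$. Hence (13) gives $\|\Gamma\|_\infty\le C(\|D_2\|_*+\|D_3\|_*)$.

Put $\Gamma_k:=(\langle\Gamma,\varphi_j\rangle)_{j\in B_k}$. Taking the supremum over $c$ and using (16), we obtain, for all $k\le K$ and large $n$,

$$|E'\Delta_k-\Gamma_k|\le Ck^3n^{-0.64}\le\frac{t_kk}{24\,n_2^{1/2}}=\gamma_k.$$

The second inequality holds because $k^2/t_k\le Cb_nn^{2/15}\ln^2n=o(n^{0.14})$ by (5). Consequently

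$$(|\Delta_k|-\gamma_k)_+\le|\Delta_k-E'\Delta_k|+|\Gamma_k|.$$

Bessel's inequality gives $\sum_k|\Gamma_k|^2\le\|\Gamma\|_2^2$. Together with (17), this yields on $\Omega$

$$\sum_{k\le K}E'(|\Delta_k|-\gamma_k)_+^2\le C\big(n^{-1}+\|D_2\|_*^2+\|D_3\|_*^2\big).$$

Integrating over $\Omega$ and applying Lemma 3 completes the proof. □
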